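# Linear Smoothers as Bayes Estimators of a Regression Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the linear smoothers that are Bayes estimators of a regression curve when the law of the covariate is part of the parameter. On samples without ties, one prior yields a given sequence of smoothers if and only if each leave-one-out matrix becomes symmetric and positive definite after a positive rescaling of its rows. Nothing links different sample sizes. The semidefinite form of this criterion, with one more condition at tied covariates, characterizes admissibility among all estimators for continuous irreducible smoothers that reproduce at most the constants.

*AMS Subject Class.* (2020): 62C10, 62C15, 62F15, 62G08.

*Key words and phrases:* Bayes estimator of a regression curve, posterior predictive distribution, linear smoother, admissibility.

## 1. Introduction.

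Nogales (2022a) identifies the Bayes estimator of a regression curve as the regression curve of the posterior predictive distribution, and Nogales (2022b) proves its consistency. In his framework the law of the covariate depends on the parameter, so the point at which the curve is evaluated is one more observation. The risk is the one used by Nadaraya (1989). We turn the problem round. Given an estimator, Nadaraya's own for instance, is there a prior that produces it? And can another estimator beat it under every prior?

When the covariates carry no information about the responses' conditional law, a linear Bayes estimator is kriging with one fixed covariance. Theorem 1 shows that in Nogales's framework the covariance can be chosen afresh for every sample size and every set of distinct covariates. Thus regularized Nadaraya–Watson estimators with arbitrary bandwidths all come from a single prior. That prior is carried by discrete laws, and Proposition 1 gives an obstruction for regular priors. Theorem 2 answers the second question in the ordinary model with smooth curve, smooth design density and normal errors.

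The closest earlier work seems to be the following.

- Cohen (1966) determines the admissible linear estimators of a normal mean vector. They are symmetric, so in a fixed design the Nadaraya–Watson smoother is typically inadmissible. With a random design and a Gaussian kernel we find the opposite.
- Cline (1988) characterizes, by their Fourier transforms, the kernels that are admissible among kernel density estimators. Cornillon et al. (2011) relate positive definite kernels to the spectrum of the Nadaraya–Watson matrix.
- Hjort (2026) derives kernel smoothers from local likelihoods and local priors, rather than from one joint model.
- Cucala et al. (2009) point out that nearest neighbour conditional probabilities are in general incompatible with any joint law.

We borrow the conditional autoregressions of Besag (1974), the inversion of correlation functions of point processes (Lenard, 1975), and the stepwise Bayes method (Meeden et al., 1985). The reduction to fixed designs needs a proof, since conditional admissibility does not imply admissibility in general (Brown, 1990). Section 5 contains examples, and three routine points are left to the Appendix.

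## 2. The framework.

Observations $Z_i=(X_i,Y_i)$ are independent with a law $P$ on $\mathbb R^d\times\mathbb R$. We always assume $E_PY^2<\infty$, and write $r_P(x)=E_P(Y\mid X=x)$. Let $n\ge1$ and $N=n+1$. An estimator is a Borel function $m(z_1,\dots,z_n;x)$, and its risk is
$$\rho(m,P)=E_P\big(m(Z_1,\dots,Z_n;X_N)-r_P(X_N)\big)^2=E_P(Y_N-m)^2-E_P(Y-r_P(X))^2 .$$

A prior $Q$ is a distribution of $P$ under which $E_PY^2$ has finite mean. Put $\Pi_N=\int P^N\,dQ(P)$. The Bayes estimator of Nogales (2022a) is
$$m_n^*=E_{\Pi_N}(Y_N\mid Z_1,\dots,Z_n,X_N).$$

A *linear smoother* is an estimator $\sum_j w_j(x_1,\dots,x_n;x)\,y_j$ that is invariant under permutations of $z_1,\dots,z_n$. A *design* is a vector $\mathbf x=(x_1,\dots,x_N)$. The leave-one-out errors $e_i=y_i-m(z_{-i};x_i)$ satisfy
$$e=A(\mathbf x)\,y,\qquad A_{ii}=1,$$
and permuting the design permutes the rows and columns of $A$. We call $m$ continuous if $A$ is continuous. We call $A$ irreducible if the directed graph of its nonzero entries is strongly connected.

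The indices sharing a covariate value form a *class*. A design is *tie-free* if all its classes are singletons.

**Definition 1.** The smoother $m$ is *reversible* at $\mathbf x$ if there is a diagonal matrix $D$, positive and constant on classes, such that $J=DA$ is symmetric and positive semidefinite. It is *strictly reversible* if $J$ is positive definite.

For values $a,b$ that each occur at least twice in $\mathbf x$, possibly with $a=b$, put
$$G_{ab}=-J_{ij}\qquad(x_i=a,\ x_j=b,\ i\ne j).$$
By permutation symmetry this does not depend on the choice of $i,j$. The smoother is *balanced* at $\mathbf x$ if $D$ can be chosen so that also $G\succeq0$. This last condition is empty at a tie-free design.

Let $\mathcal C=\mathcal C(\mathbf x)$ be the cone of matrices $S+B$, where $S\succeq 0$ is diagonal and constant on classes, and $B\succeq0$ has entries $B_{ij}$ that depend only on $(x_i,x_j)$. These are the covariance matrices of $y$ in Gaussian process regression, with $B$ for the curve and $S$ for the noise.

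A *contrast* is a vector supported on one class and with zero sum. If $v$ is a contrast on the class of $a$, symmetry gives
$$Jv=\Delta_av,\qquad \Delta_a=J_{ii}+G_{aa}\quad(x_i=a).\tag{1}$$
We write $\mathbf 1=(1,\dots,1)^T$. If $\ker A\subset\mathbb R\mathbf 1$, then $\Delta_a>0$.

**Lemma 1.** Let $m$ be reversible at $\mathbf x$, with $\ker A\subset\mathbb R\mathbf 1$. Then $G\succeq0$ if and only if $J\Sigma J=J$ for some $\Sigma\in\mathcal C$. In that case $\Sigma$ can be taken positive definite.

*Proof.* Let $S_0$ be diagonal, equal to $1/\Delta_a$ on each repeated class and to $0$ on singletons. The inequalities $JS_0J\preceq J$ and $S_0^{1/2}JS_0^{1/2}\preceq I$ both say that $\|S_0^{1/2}J^{1/2}\|\le1$. By (1), the second says that the matrix $(G_{x_ix_j})$, indexed by the members of repeated classes, is positive semidefinite. Hence $G\succeq0$ if and only if $JS_0J\preceq J$.

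Suppose $J(S+B)J=J$. Since $B$ annihilates contrasts, (1) gives $S_{ii}=1/\Delta_{x_i}$ on repeated classes. So $S\succeq S_0$ and $JS_0J\preceq J$.

Conversely, suppose $JS_0J\preceq J$ and let $B=J^+(J-JS_0J)J^+$, where $J^+$ is the Moore–Penrose inverse. This matrix is positive semidefinite and annihilates contrasts. Thus $\Sigma=S_0+B\in\mathcal C$ and $J\Sigma J=J$.

If $J$ is invertible, then $\Sigma=J^{-1}$. Otherwise $\Sigma$ is positive on the range $\mathbf 1^\perp$ of $J$, and we replace it by $\Sigma+\mathbf 1\mathbf 1^T$. $\Box$

So a balanced smoother is a kriging predictor, possibly with a flat prior on the mean level, whose covariance is chosen after seeing all $N$ covariates.

## 3. One prior for all sample sizes.

Call a prior *full* if, for every $N$, the restriction of $\Pi_N$ to tie-free samples is equivalent to Lebesgue measure. Every prior on strictly positive densities is full. For a full prior, $m_n^*$ is determined Lebesgue-almost everywhere.

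Suppose that $Q$ is full and $m_n^*=m$ a.e. for a linear smoother $m$. For almost every design, the matrix $\Sigma=E_{\Pi_N}(yy^T\mid\mathbf x)$ is finite. It is positive definite because $y$ has a conditional density. By exchangeability, $E(e_iy_j\mid\mathbf x)=0$ for $j\ne i$. Hence $A\Sigma=T$ is diagonal, with $T_{ii}=E(e_i^2\mid\mathbf x)>0$, and
$$T^{-1}A=\Sigma^{-1}.\tag{2}$$
Thus $m$ is strictly reversible at almost every design.

The converse rests on the next lemma. Let $c_{k,M}=M!/((M-k)!\,M^k)$ be the probability that $k$ uniform draws from $M$ objects are distinct.

**Lemma 2.** For $k\ge1$, let $f_k$ be a strictly positive symmetric Borel function on $(\mathbb R^d\times\mathbb R)^k$. Suppose that $f_1$ is a probability density with $\int y^2f_1<\infty$, and that
$$\int f_{k+1}\,dz_{k+1}\le\tfrac13\,c_{k+1,k+1}\,f_k .$$
Then there is a prior on finitely supported laws such that, for every $k$, the restriction of $\Pi_k$ to tie-free samples has density $f_k$.

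*Proof.* Let $\mathcal I$ denote integration over the last argument. For $M>k$ we have $\mathcal I^{M-k}f_M\le3^{-(M-k)}c_{M,M}f_k$.

Consider the sequences $\beta=(\beta_k)$ of symmetric Borel functions with values in $[0,1]$, under the supremum metric. The map
$$\beta\longmapsto\Big(1-\frac1{f_k}\sum_{M>k}\frac{c_{k,M}}{c_{M,M}}\,\mathcal I^{M-k}(\beta_Mf_M)\Big)_{k\ge1}$$
sends this complete space into itself and has Lipschitz constant at most $\sum_{j\ge1}3^{-j}=1/2$. Let $\beta$ be its fixed point and put $g_M=\beta_Mf_M/c_{M,M}\ge0$. Then
$$\sum_{M\ge k}c_{k,M}\,\mathcal I^{M-k}g_M=f_k\qquad(k\ge1).\tag{3}$$

The case $k=1$ gives $\sum_M\int g_M=1$. Draw $(M;z_1,\dots,z_M)$ with density $g_M$, and let $P$ be uniform on $z_1,\dots,z_M$. The covariates of these atoms are almost surely distinct, so a sample from $P$ is tie-free exactly when it consists of distinct atoms. By the symmetry of $g_M$, the tie-free part of $\Pi_k$ has the left side of (3) as its density. Finally $\Pi_1$ has density $f_1$, so $E_PY^2$ has finite prior mean. $\Box$

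Now let $(m_n)$ be linear smoothers, each strictly reversible at almost every design. Choose the matrices $J_N(\mathbf x)$ Borel and equivariant under permutations (Appendix, A1). Put $J_N=I$ on the exceptional null set. We construct inductively
$$f_N(z_1,\dots,z_N)=a_N(\mathbf x)\exp\{-\tfrac12y^TJ_N(\mathbf x)y\},$$
starting with the standard normal density $f_1$, for which $J_1=1$.

Given $f_N$, multiply $J_{N+1}(\mathbf x)$ by the positive scalar that makes its least eigenvalue equal to $1+\max_i\|J_N(\mathbf x_{-i})\|$. Put
$$a_{N+1}(\mathbf x)=\tfrac13c_{N+1,N+1}\min_i\,a_N(\mathbf x_{-i})\,a_1(x_i).$$
Then $f_{N+1}$ is symmetric, and
$$f_{N+1}(z_1,\dots,z_{N+1})\le\tfrac13c_{N+1,N+1}\,f_N(z_1,\dots,z_N)\,f_1(z_{N+1}).$$

Lemma 2 therefore supplies a full prior. Given a tie-free design, $y$ is centred normal with precision matrix $J_N$, so almost everywhere
$$m_n^*=y_N-\frac{(J_Ny)_N}{(J_N)_{NN}}=y_N-e_N=m_n .$$
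The parameter space can be taken to be the finitely supported laws themselves. They form a Borel subset of a Polish space, and the parameter is identifiable. The two directions together give our first result.

**Theorem 1.** For a sequence $(m_n)_{n\ge1}$ of linear smoothers, the following are equivalent.

(i) There is a full prior whose Bayes estimator equals $m_n$ Lebesgue-almost everywhere, for every $n$.

(ii) Each $m_n$ is strictly reversible at almost every design.

The Bayesian experiment in (i) can be chosen to satisfy the hypotheses of Theorem 1 of Nogales (2022b).

If the prior makes the law of $X$ independent of the conditional law of $Y$, the entry $\Sigma_{ij}$ in (2) depends only on $x_i$ and $x_j$. The freedom in Theorem 1 thus comes from the dependence of the design on the parameter.

The prior just constructed gives most of its predictive mass to samples with ties, and the theorem says nothing about those samples. Smooth priors are more rigid. Call $Q$ *regular* if:

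- the covariate has a strictly positive density $g_P$, and the conditional variance $\sigma_P^2(x)$ is positive;
- the integrals $\int\prod_{i\le N}g_P(x_i)\,E_P(Y^{k_i}\mid X=x_i)\,dQ(P)$ converge absolutely and are continuous in $\mathbf x$ whenever $\sum k_i\le4$.

**Proposition 1.** Let a continuous linear smoother be the Bayes estimator for a regular prior. Suppose it is reversible at a design with $\ker A\subset\mathbb R\mathbf 1$, in which two values $a\neq b$ each occur at least four times and $G_{ab}\ne0$. Then
$$\Delta_a\sigma_P^2(a)=\Delta_b\sigma_P^2(b)\qquad Q\text{-a.s.}$$

*Proof.* Let $E_{\mathbf x}$ denote integration against $\prod_i\{g_P(x_i)P(dy_i\mid x_i)\}\,Q(dP)$. If $\varphi$ is a polynomial of degree at most three not involving $y_i$, then $E_{\mathbf x}(e_i\varphi)=0$ for almost every design. By continuity this holds for every design.

Take the given design, with $x_1=\dots=x_4=a$ and $x_5=\dots=x_8=b$. Put $u=Jy$ and
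$$\varphi=\Delta_a(y_3-y_4)^2-\Delta_b(y_7-y_8)^2 .$$
For $i,j\in\{1,2,5,6\}$, the form $u_j-J_{ij}u_i/J_{ii}$ does not involve $y_i$. Hence
$$E_{\mathbf x}(u_iu_j\varphi)=J_{ij}\tau_i,\qquad \tau_i=E_{\mathbf x}(u_i^2\varphi)/J_{ii}.$$
The left side is symmetric in $i,j$ and $G_{ab}\ne0$, so the four $\tau_i$ have a common value $\tau$.

By (1), $u_1-u_2=\Delta_a(y_1-y_2)$, and likewise for $b$. Therefore
$$E_{\mathbf x}\big(\Delta_a(y_1-y_2)^2\varphi\big)=2\tau=E_{\mathbf x}\big(\Delta_b(y_5-y_6)^2\varphi\big).$$
Subtracting, and using independence given $P$, we get
$$\int\big(\Delta_a\sigma_P^2(a)-\Delta_b\sigma_P^2(b)\big)^2\prod_ig_P(x_i)\,dQ(P)=0.\qquad\Box$$

## 4. Admissibility of a linear smoother.

Let $\mathcal M$ be the family of laws with $Y=r(X)+\sigma\varepsilon$. Here $X$ has a compactly supported $C^\infty$ density, $r\in C^\infty$, $\sigma>0$, and $\varepsilon$ is standard normal and independent of $X$. In this section $L$ denotes either $\{0\}$ or $\mathbb R\mathbf 1$. We begin with a single design.

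**Lemma 3.** Let $m$ be balanced at $\mathbf x$, with $\ker A=L$. Let $h_1,\dots,h_N$ be Borel functions of $y$, with $h_i$ not depending on $y_i$. Suppose that
$$\sum_iE(e_i-h_i)^2\le\sum_iEe_i^2\tag{4}$$
whenever the $y_i$ are independent and nondegenerate normal, with mean and variance constant on classes. Then every $h_i$ vanishes almost everywhere.

*Proof.* Take $\Sigma\succ0$ from Lemma 1. For $\eta>0$, the law $N(t\mathbf 1,\Sigma+\eta I)$ is a mixture of laws satisfying (4). By Fatou's lemma, (4) also holds under $N(t\mathbf 1,\Sigma)$. Write $p_t$ for the density of this law and $E_t$ for its expectation. With $u=Jy$, we obtain
$$\sum_iE_th_i^2\le2\sum_iD_{ii}^{-1}E_t(u_ih_i).\tag{5}$$

If $L=\{0\}$, then $u_ip_0=-\partial p_0/\partial y_i$. The right side of (5) then vanishes at $t=0$, which proves the claim.

Let $L=\mathbb R\mathbf 1$. The law of $e$ does not depend on $t$, so by (4) the $E_th_i^2$ are bounded in $t$. Since $(J\Sigma-I)J=0$, we have $J\Sigma=I+\kappa\mathbf 1^T$ for some vector $\kappa$. Consequently
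$$u_ip_t=-(J\Sigma\nabla p_t)_i=-\frac{\partial p_t}{\partial y_i}+\kappa_i\frac{\partial p_t}{\partial t}.$$
Put $\phi(t)=2\sum_i\kappa_iD_{ii}^{-1}E_th_i$. Then (5) and the Cauchy–Schwarz inequality give, for some $c>0$,
$$c\,\phi(t)^2\le\sum_iE_th_i^2\le\phi'(t).$$

We finish as Hodges and Lehmann (1951) do. The function $\phi$ is bounded and nondecreasing, so $\phi'$ tends to zero along sequences going to $+\infty$ and to $-\infty$. Both limits of $\phi$ are therefore zero. Hence $\phi\equiv0$ and $h_i=0$ a.e. $\Box$

The next lemma uses the fact that the design density is unknown.

**Lemma 4.** Let $m$ be a continuous linear smoother, balanced and with $\ker A=L$ at every design. If $\rho(m',P)\le\rho(m,P)$ for all $P\in\mathcal M$, then $m'=m$ almost everywhere.

*Proof.* We may assume that $m'$ is symmetric in $z_1,\dots,z_n$. Indeed, symmetrizing does not increase the risk, and if the symmetrized estimator equals $m$ a.e., strict convexity gives $m'=m$ a.e.

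By Appendix A2, the inequality
$$E_P(Y_N-m')^2\le E_P(Y_N-m)^2\tag{6}$$
extends to laws under which $X$ is a finite mixture of uniform laws on disjoint cubes and $Y$ is conditionally normal, with mean and positive variance constant on each cube.

Let $\gamma$ be the standard normal law on $\mathbb R^n$, and put $h=m'-m$. By (6), $\mathbf x\mapsto h(\mathbf x,\cdot)\in L^2(\gamma)$ is locally square integrable. Fix a tie-free design $\mathbf x^0$ that is a Lebesgue point of the inner products of this map with a countable dense subset of $L^2(\gamma)$. Almost every design qualifies. Let $\Xi$ be the set of the $N$ coordinates of $\mathbf x^0$.

*Passage to a finite covariate space.* Let $U$ be uniform on $[-1,1]^{dN}$. For $\mathbf x\in\Xi^N$, put $m'_\delta(\mathbf x,y)=E\,m'(\mathbf x+\delta U,y)$.

Let $P$ give positive masses $w_a$ to the points $a\in\Xi$, with nondegenerate normal responses. Let $P_\delta$ be obtained by spreading each $a$ uniformly over $a+[-\delta,\delta]^d$. For small $\delta$, Jensen's inequality and (6) give
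$$E_P(Y_N-m'_\delta)^2\le E_{P_\delta}(Y_N-m)^2,$$
and the right side tends to $E_P(Y_N-m)^2$ as $\delta\to0$.

In particular the finitely many functions $m'_\delta(\mathbf x,\cdot)$ are bounded in $L^2(\gamma)$. Along a sequence $\delta\to0$ they converge weakly to limits $(m+\bar h)(\mathbf x,\cdot)$, which retain the permutation symmetry. Weak lower semicontinuity on bounded sets of responses, followed by monotone convergence, gives
$$E_P(Y_N-m-\bar h)^2\le E_P(Y_N-m)^2\tag{7}$$
for all such $P$. By the choice of $\mathbf x^0$, we have $\bar h(\mathbf x^0,\cdot)=h(\mathbf x^0,\cdot)$.

*Isolating one design.* For $\mathbf x\in\Xi^N$, let $c=(c_a)_{a\in\Xi}$ count the occurrences of each value. Put $\bar h_i=\bar h(z_{-i};x_i)$ and
$$\Lambda_c=\sum_iE\big[(e_i-\bar h_i)^2-e_i^2\,\big|\,\mathbf x\big].$$
This is finite. It depends on the design only through $c$, and it does not depend on the masses $w_a$. By exchangeability, (7) reads
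$$\sum_c\binom Nc\Lambda_c\prod_aw_a^{c_a}\le0 .\tag{8}$$
By homogeneity, (8) holds for all positive $w_a$.

Suppose that $\bar h$ is not a.e. zero. Among the count vectors at which some $\bar h_i$ is not a.e. zero, choose $c$ of largest Euclidean norm. Every other such vector $c'$ satisfies $c\cdot c'<c\cdot c$, and the remaining terms of (8) vanish.

Take $w_a=s^{c_a}$, divide by $s^{c\cdot c}$, and let $s\to\infty$. This gives $\Lambda_c\le0$ for every choice of the normal response laws, contradicting Lemma 3. So $\bar h=0$, and $h(\mathbf x^0,\cdot)=0$. $\Box$

For the converse, a failure at one design is enough.

**Lemma 5.** Suppose that $A$ is continuous with kernel $L$ on a neighbourhood of $\mathbf x^0$, that $A_0=A(\mathbf x^0)$ is irreducible, and that $m$ is not balanced at $\mathbf x^0$. Then there is a linear smoother $m'$ with $\rho(m',P)\le\rho(m,P)$ for every $P$. The inequality is strict if $\rho(m,P)<\infty$, $P$ has a density, and the coordinates of $\mathbf x^0$ lie in the support of $X$.

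*Proof.* The cone $\mathcal K=A_0\,\mathcal C(\mathbf x^0)A_0^T$ is closed and convex (Appendix, A3). We claim that it contains no nonzero matrix $TA_0^T$ with $T$ diagonal.

Suppose that $\Gamma=A_0\Sigma A_0^T=TA_0^T$ is one. Then $T$ is the diagonal of $\Gamma$, so it is nonnegative, nonzero and constant on classes. Symmetry of $\Gamma$ gives $(A_0)_{ij}T_{jj}=(A_0)_{ji}T_{ii}$, and irreducibility makes every $T_{ii}$ positive. Thus
$$J=T^{-1}A_0=T^{-1}\Gamma T^{-1}$$
is symmetric and positive semidefinite, and $J=J\Sigma J$. By Lemma 1, $m$ is balanced at $\mathbf x^0$, a contradiction.

Separate the compact convex set $\{\Gamma\in\mathcal K:\operatorname{tr}\Gamma=1\}$ from the linear space $\{TA_0^T\}$. We obtain a matrix $C$ such that
$$\operatorname{diag}(CA_0)=0,\qquad \operatorname{tr}(C\Gamma)\ge\operatorname{tr}\Gamma\quad(\Gamma\in\mathcal K).\tag{9}$$

Put $\epsilon=\|C\|^{-2}$ and $C(\mathbf x)=C-\operatorname{diag}(CA(\mathbf x))$. Define
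$$h=\epsilon\,C(\mathbf x)A(\mathbf x)y,\qquad q_{\mathbf x}(y)=|e|^2-|e-h|^2 .$$
The matrix $C(\mathbf x)A(\mathbf x)$ has zero diagonal, so $h_i$ does not depend on $y_i$. If $y$ is random with $Eyy^T\in\mathcal C(\mathbf x^0)$, then (9) gives
$$Eq_{\mathbf x^0}(y)\ge(2\epsilon-\epsilon^2\|C\|^2)\,E|A_0y|^2=\epsilon\,E|A_0y|^2 .\tag{10}$$

All the forms $q_{\mathbf x}$ are invariant under translation by $L$, and $|A_0y|$ is a norm modulo $L$. Hence
$$|q_{\mathbf x}(y)-q_{\mathbf x^0}(y)|\le\tfrac\epsilon2|A_0y|^2$$
for $\mathbf x$ in $V=\prod_iV_i$, where $V_i$ is the ball about $x_i^0$ of a sufficiently small common radius.

Conditionally on $\mathbf X\in V$, the pairs $Z_i$ are independent, and identically distributed within each class of $\mathbf x^0$. The conditional second moment matrix of $y$ therefore lies in $\mathcal C(\mathbf x^0)$. By (10),
$$E_P\big[1_V\,q_{\mathbf X}(y)\big]\ge\tfrac\epsilon2E_P\big[1_V|A_0y|^2\big].$$

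For each ordering of the $N$ pairs, evaluate $1_Vh$ on the reordered sample and take the coordinate occupied by the $N$th pair. This coordinate does not involve $y_N$. Let $m'$ be $m$ plus its average over all orderings. Then $m'$ is a linear smoother, and convexity and exchangeability give
$$\rho(m',P)\le\rho(m,P)-\frac{\epsilon}{2N}E_P\big[1_V|A_0y|^2\big].$$
Under the stated conditions the last expectation is positive. $\Box$

A continuous smoother has finite risk on $\mathcal M$. Lemmas 4 and 5 therefore combine as follows.

**Theorem 2.** Let $m$ be a continuous linear smoother with $\ker A(\mathbf x)=L$ at every design, where $L=\{0\}$ or $L=\mathbb R\mathbf 1$. Let $\mathcal P$ be any family of laws with densities that contains $\mathcal M$.

(i) If $m$ is balanced at every design, it is admissible in $\mathcal P$ among all estimators. More precisely, every estimator with no larger risk on $\mathcal M$ equals $m$ almost everywhere.

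(ii) If $m$ is not balanced at some design where $A$ is irreducible, it is inadmissible in $\mathcal P$. One linear smoother has no larger risk at any law, hence no larger Bayes risk under any prior, and has smaller risk at some law in $\mathcal M$.

(iii) In particular, if $A$ is irreducible at every design, then $m$ is admissible if and only if it is balanced at every design.

We have not estimated the size of the improvement in (ii). Smoothers that reproduce more than the constants, such as local linear fits, are outside Theorem 2.

## 5. Examples.

**Example 1** (Nadaraya–Watson). Let $K\ge0$ be a symmetric kernel, let $\lambda\ge0$, and put
$$m(z_1,\dots,z_n;x)=\frac{\sum_jK(x,x_j)\,y_j}{\lambda+\sum_jK(x,x_j)} .$$
With $D_{ii}=\lambda+\sum_{j\ne i}K(x_i,x_j)$ we find
$$y^TJy=\lambda|y|^2+\sum_{i<j}K(x_i,x_j)(y_i-y_j)^2,\qquad G_{ab}=K(a,b).$$

*Theorem 1.* For any kernels $K_n$ and any $\lambda_n>0$, one prior has these smoothers as its Bayes estimators at almost every sample. Its Bayes estimator inherits their asymptotic behaviour at every law with a density. For instance, with $\lambda_n=1$ and a fixed bounded positive kernel, it converges to $E[K(x,X)Y]/E[K(x,X)]$, which in general is not $r_P(x)$. This is compatible with Nogales's consistency theorem because the prior gives those laws probability zero.

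*Theorem 2.* Let $K$ be continuous, and assume that $\lambda>0$ or $K>0$. Then $m$ is admissible if and only if every matrix $(K(a_i,a_j))$ of order $\lfloor(n+1)/2\rfloor$ is positive semidefinite.

Sufficiency holds because a design has at most that many repeated values. For necessity, take an irreducible block of an offending matrix, and form a design in which each of its points occurs at least twice. There $A$ is irreducible, so $D$ is unique up to a scalar, and $m$ is not balanced.

Thus the Gaussian, Laplace and Cauchy kernels give admissible estimators for every $n$ and every bandwidth.

For the Epanechnikov and uniform kernels of radius one, take three collinear points at spacing $0.52$. Their kernel matrix has determinant $1-2K(0.52)^2<0$, where $K(0)=1$. Lemma 5 needs only local continuity, so both estimators are dominated for every $n\ge5$, also when $\lambda=0$. For $\lambda>0$, the Epanechnikov estimator is admissible exactly when $n\le4$.

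*Proposition 1.* Keep the assumptions used for Theorem 2, let $n\ge8$, and suppose that $0<K(a,b)<K(a,a)=K(b,b)$ for some $a,b$. At a design with $p$ copies of $a$ and $q$ copies of $b$,
$$\frac{\Delta_a}{\Delta_b}=\frac{\lambda+pK(a,a)+qK(a,b)}{\lambda+qK(a,a)+pK(a,b)} .$$
The choices $(p,q)=(4,N-4)$ and $(N-4,4)$ give different ratios, so no regular prior has $m$ as its Bayes estimator. With the Gaussian kernel, the estimator is therefore admissible without being Bayes for any regular prior.

**Example 2** (Smoothers tuned with the evaluation point). Consider Gaussian process regression whose covariance function and positive noise variance are chosen continuously and symmetrically from $x_1,\dots,x_n$ and $x$. Then $J=\Sigma^{-1}$ with $\Sigma\in\mathcal C$. By Lemma 1 the smoother is balanced and strictly reversible.

The forecaster of Vovk (2001) and Azoury and Warmuth (2001) is
$$x^T\Big(\lambda I+xx^T+\sum_{j\le n}x_jx_j^T\Big)^{-1}\sum_{j\le n}x_jy_j,\qquad\lambda>0 .$$
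Here $A=I-H+\operatorname{diag}H$, where $H$ is the ridge hat matrix of the whole design. We may take $D=I$, and $G$ is a principal submatrix of $H\succeq0$.

Both estimators are admissible. Both are Bayes estimators in the sense of Theorem 1, however they are tuned with $n$.

**Example 3** (Nearest neighbours). Let $m$ average the responses of the $k$ nearest neighbours, with $2\le k<n$. Place $x_1,\dots,x_N$ in order on a line, almost equally spaced and with distinct mutual distances.

Near this design $A$ is constant. It is irreducible because each point uses its adjacent points, so its kernel is $\mathbb R\mathbf 1$. But $A_{1,k+1}\ne0$ and $A_{k+1,1}=0$, so $m$ is not reversible. It is not the Bayes estimator for any full prior, and by Lemma 5 it is dominated.

## 6. Appendix.

**A1. Choice of $J_N$.** At a tie-free design where $m$ is reversible, $D_{ii}/D_{jj}=A_{ji}/A_{ij}$ whenever $A_{ij}\neq0$. So $D$ is unique up to a positive factor on each connected component of the graph of $A$, and these factors do not affect positive definiteness. Normalize the largest entry of $D$ on each component to be one. This makes $D$, and hence $J_N$, Borel and equivariant.

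**A2. Extension of (6).** Regard (6) as a property of the law of $(Z_1,\dots,Z_N)$. It is preserved by mixtures. It is also preserved by limits in total variation, provided that the covariates stay in a compact set and the responses have bounded fourth moments. Indeed, the left side is lower semicontinuous and the integrand on the right is uniformly integrable. Smooth approximation therefore extends (6) from $\mathcal M$ to step densities and step curves $r$ with constant noise variance.

Now prescribe a mean $\mu_a$ and a variance $\sigma_a^2>0$ on each of finitely many cubes. Take the noise variance to be $\sigma^2=\min_a\sigma_a^2$. Divide the cubes into small cells, and give $r$ independent $N(\mu_a,\sigma_a^2-\sigma^2)$ values on the cells of the $a$th cube.

When the $N$ covariates fall in distinct cells, the responses are conditionally independent with the prescribed laws. The probability of this event tends to one as the cells shrink. So the mixtures converge in total variation to the required product law.

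**A3. Closedness of $\mathcal K$.** The matrices $A_0SA_0^T$ form a finitely generated cone. The matrices $A_0BA_0^T$ are exactly the positive semidefinite matrices whose range lies in the image under $A_0$ of the vectors constant on classes. Both cones are closed. Their sum is closed because the trace of a sum bounds both positive semidefinite summands.
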